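\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\bT}{\mathbf T}
\newcommand{\bA}{\mathbf A}
\newcommand{\bS}{\mathbf S}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\eps}{\varepsilon}

\title{Tensor principal component analysis\\ beyond the sum-of-squares tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
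In the spiked tensor model one observes $T=\tau\cdot v_0^{\otimes 3}+A$, where $v_0\in\R^n$ is a unit vector and $A$ has independent standard Gaussian entries, and must estimate $v_0$. Hopkins, Shi and Steurer gave efficient algorithms for $\tau\gg n^{3/4}$. For weaker signals, the sum-of-squares and Kikuchi hierarchies work at level $\ell=n^3/\tau^4$, with matrices of dimension $\binom n\ell$. All known algorithms, classical or quantum, take time at least a fixed power of this dimension.

We show that this tradeoff between signal strength and running time is not optimal. Throughout the range $\sqrt n\ll\tau\ll n^{3/4}$, we recover $v_0$ in time $\binom n\ell^{o(1)}$ and polynomial space. For $\tau=\eps n^{3/4}$ the running time drops from $n^{O(\eps^{-4})}$ to $n^{o(\eps^{-4})}$. For $\tau=n^{3/4-\delta}$ it drops from $\exp(O(n^{4\delta}\log n))$ to $\exp(O(n^{4\delta}\sqrt{\log n}\,\log\log n))$. The result holds for tensors of every order, and a version holds for detecting planted noisy XOR instances. In particular, the quantum algorithms that achieve a quartic speedup for tensor PCA are asymptotically slower than a classical algorithm.

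The algorithm reduces recovery to computing the Gaussian expectation of a product of $O(\ell)$ polynomials. We compute this expectation exactly by expanding it as a signed sum of tensor networks with small cuts, an approach prompted by the recent refutation of the counting exponential time hypothesis.
\end{abstract}

\clearpage
\setcounter{tocdepth}{1}
\tableofcontents
\clearpage

\section{Introduction}

For many estimation problems, the best known algorithms come from the sum-of-squares (SoS) hierarchy or from spectral methods derived from it. This has made the hierarchy a standard tool for predicting average-case complexity: one finds the level at which it succeeds, and takes the size of that level as the cost of the problem. Algebraic methods such as Gaussian elimination sometimes beat the prediction, but they are not expected to survive substantial noise.

Tensor principal component analysis is a central test case for this picture. We use the model of Montanari and Richard \cite{RM14}, in which the noise is far larger than the signal.

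\begin{problem}[Spiked Tensor Model]\label{prob:spiked}
Fix an order $p\ge3$. The input is $\bT=\tau\cdot v_0^{\otimes p}+\bA$, where $v_0\in\R^n$ is an unknown unit vector, $\tau>0$ is known, and $\bA$ has independent $\mathcal N(0,1)$ entries. Find a unit vector $v$ with $\iprod{v,v_0}^2\ge1-o(1)$.
\end{problem}

Consider $p=3$. Maximum likelihood solves the problem when $\tau\gg\sqrt n$, and this is the statistical limit \cite{RM14}. Hopkins, Shi and Steurer \cite{HSS15} solved it in nearly linear time when $\tau\gg n^{3/4}$. They proved that degree-$4$ SoS goes no further, up to logarithmic factors, and asked what can be done at $\tau=n^{3/4-\delta}$.

A decade of work has converged on one answer. Define the \emph{level} of an instance by
\begin{equation}\label{eq:level}
\ell=\bigl(n^{p/4}/\tau\bigr)^{4/(p-2)},\qquad\text{so that }\ell=n^3/\tau^4\text{ when }p=3.
\end{equation}
As $\tau$ falls from $n^{p/4}$ to $\sqrt n$, the level rises from $1$ to $n$. SoS \cite{BGL17,RRS17}, Kikuchi matrices \cite{WEM19,Has20,KX25} and subgraph counts \cite{Li25} all succeed at about this level, and all take time $(n/\ell)^{\Omega(\ell)}$. Quantum algorithms divide the exponent by a constant \cite{Has20,SOKB25,Has26}. Polynomials of degree $o(\ell)$ cannot even detect the spike \cite{KWB19}. It has therefore been natural to believe that the exponent must grow linearly with $\ell$. We show that it need not.

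\subsection{Results}

Logarithms are to base $2$. Our savings are expressed through the function
\[
\gamma(r)=\frac{\log\log(r+16)}{\sqrt{\log(r+16)}},
\]
which tends to $0$ as $r\to\infty$.

\paragraph{Faster recovery.}
\begin{theorem}\label{thm:main}
For every $p\ge3$ there are a constant $C_0$ and a randomized algorithm with the following guarantee. Given an instance of Problem~\ref{prob:spiked} with $C_0\sqrt n\le\tau\le n^{p/4}$, it outputs with probability $1-O(n^{-10})$ a unit vector $v$ such that $\iprod{v,v_0}^2\ge1-O(n/\tau^2)$. It uses polynomial space and runs in time
\begin{equation}\label{eq:time}
n^{O(1)}\cdot(n/\ell)^{O(\ell\cdot\gamma(r))},\qquad r=\min\{\ell,\,n/\ell\}.
\end{equation}
In particular, if $\sqrt n\ll\tau\ll n^{p/4}$, then the running time is $(n/\ell)^{o(\ell)}$.
\end{theorem}

Thus at every signal strength strictly between the statistical and the spectral threshold, the best previous running time $t$ is replaced by $t^{o(1)}$. For $p=3$, a small constant $\eps$, and a constant $0<\delta<1/4$, the comparison is as follows.
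\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l}
signal & previous time & Theorem~\ref{thm:main}\\\hline
$\tau=\eps n^{3/4}$ & $n^{O(\eps^{-4})}$ & $n^{O(\eps^{-4}\log\log(1/\eps)/\sqrt{\log(1/\eps)})}$\\
$\tau=n^{3/4-\delta}$ & $\exp(O(n^{4\delta}\log n))$ & $\exp(O(n^{4\delta}\sqrt{\log n}\,\log\log n))$
\end{tabular}
\end{center}
The quantum algorithm of \cite{Has20} improves on the spectral method by a fixed power in time and exponentially in space. For large $\ell$, neither advantage remains over Theorem~\ref{thm:main}.

The theorem also covers symmetric noise, in which $\bA$ is averaged over all permutations of its indices. That average is an orthogonal projection, so adding independent Gaussian noise on the complementary subspace produces an instance of Problem~\ref{prob:spiked}.

\paragraph{Gaussian moments.}
The main subroutine makes no assumption on its input.

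\begin{theorem}\label{thm:moments}
Fix $p$, and let $1\le k\le n$. Given polynomials $f_1,\dots,f_k$ of degree at most $p$ in $n$ variables, the number $\E_{x\sim\mathcal N(0,\mathrm{Id})}f_1(x)\cdots f_k(x)$ can be computed exactly in polynomial space and time
\[
n^{O(1)}\cdot(en/k)^{O(k\cdot\gamma(r))},\qquad r=\min\{k,\,n/k\}.
\]
\end{theorem}

For comparison, the product of half of the $f_j$ can already have $(en/k)^{\Omega(k)}$ coefficients.

\paragraph{Planted constraints.}
The same subroutine applies to the sparse counterpart of Problem~\ref{prob:spiked}.

\begin{theorem}[Informal Version]\label{thm:xor-informal}
Fix a noise rate below $1/2$ and $0<\delta<3/10$. Planted noisy $3$-XOR instances with $n^{3/2-\delta}$ equations can be distinguished from random ones in time $\exp(O(n^{2\delta}\sqrt{\log n}\,\log\log n))$.
\end{theorem}

\paragraph{Limitations.}
We do not obtain polynomial time at $\tau=n^{3/4-\delta}$, and the power $n^{4\delta}$ in the exponent is unchanged. Unlike SoS, our algorithm does not certify a bound on the noise. The hidden constants are very large, so the comparison with quantum algorithms is only asymptotic.

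\subsection{Techniques}

\paragraph{The statistic.}
Take $p=3$. By adding noise, we split $\bT$ into $k=\Theta(\ell)$ independent instances $\bT_j$ with signal about $\tau/\sqrt k$. We then form the vector
\[
\bY=\E_{x\sim\mathcal N(0,\mathrm{Id})}\Bigl[x\prod_j\bT_j(x)\Bigr].
\]
A second moment calculation shows that, in mean square, $\bY$ has correlation $\Omega((k/n)^{1/4})$ with $v_0$. Contracting one more instance with such a vector gives a spiked matrix whose top singular vector is close to $v_0$.

We do not show that $\bY$ concentrates. Hypercontractivity shows that the required correlation occurs with probability $2^{-O(k)}$. Reverse hypercontractivity shows that, for almost every input, it still occurs with probability $2^{-O(k)}n^{-O(1)}$ over noise that the algorithm adds itself. We can afford that many repetitions, and the likelihood identifies a successful one.

\paragraph{From moments to networks.}
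By Wick's formula, each entry of $\bY$ is a sum of $k^{\Theta(k)}$ tensor networks. When $k$ is a power of $n$, listing these networks is already too slow. We instead multiply the factors in $B$ blocks and record only the multiset of indices that each pair of blocks shares. This leaves few networks, each with $B$ nodes, and their wires carry $O(k\log(B^2n/k))$ bits in total. We take $B$ to be a small power of $\min\{k,n/k\}$.

\paragraph{Evaluating the networks.}
These networks are complete graphs, so every balanced cut is large. Place their nodes on the cube $\{0,1\}^m$, where $B=2^m$, and shorten the wires one coordinate at a time. Ordinary routing would leave a full copy of each wire on every cube edge that it passes. We use an identity from exterior algebra that replaces the two diagonals of a square by a signed sum of $4$-cycles. In each term, a wire can leave much behind only by becoming narrower. As a result the loads add like squares, and some direction of the cube carries only an $O(\log m/\sqrt m)$ fraction of the original total. Different terms have different light directions, which is why the sum can have high rank across every balanced cut.

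\subsection{Related Work}

Subexponential algorithms below the threshold of \cite{HSS15} were first obtained from SoS \cite{BGL17,RRS17}, and then from Kikuchi matrices \cite{WEM19,Has20}. Kothari and Xu \cite{KX25} and Li \cite{Li25} removed the logarithmic losses in the signal strength. In particular, time $n^{O(\ell)}$ suffices for constant $\ell$.

On the side of lower bounds, SoS needs degree $n^{\Omega(\delta)}$ at $\tau=n^{p/4-\delta}$ \cite{HKP17,PR20}, and polynomial tests need degree $\Omega(\ell)$ \cite{KWB19}. Kunisky, Moore and Wein \cite{KMW24} analyze sums of tensor networks for this problem, and our statistic is a decoupled relative of theirs. It has degree $\Theta(\ell)$, in agreement with the low-degree bound. What fails is the assumption that evaluating it takes time $(n/\ell)^{\Omega(\ell)}$. Versions of the low-degree conjecture that allow logarithmic factors in the exponent are not affected.

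Hrube\v s \cite{Hru24} constructed sum-of-squares composition formulas of size $O(N^{1.62})$ over $\mathbb C$. Such a formula amounts to a decomposition of a pair of wires into terms of subquadratic rank. The recent preprint \cite{Ring26} refutes the counting exponential time hypothesis, and among its consequences lowers this exponent to $\sqrt2$ \cite[Theorem~35]{Ring26}. We take from that work the idea of using such decompositions to speed up counting. Theorem~\ref{thm:contract} below is a result of this kind, and we claim no priority for it. We prove it from scratch, with explicit dependence on the number of nodes and on the space, so no result of \cite{Ring26} is assumed. Its first step is the two-phase routing of Valiant and Brebner \cite{VB81}. The contribution of this paper is the speedup for Gaussian moments and for noisy inference in Sections~\ref{sec:moments}--\ref{sec:xor}.

\section{Preliminaries}

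\subsection{Notation}

The order $p$ is fixed, and hidden constants may depend on it. For an order-$p$ tensor $\bT$ we write $\bT(x)=\iprod{\bT,x^{\otimes p}}$. A \emph{standard} tensor or matrix has independent $\mathcal N(0,1)$ entries. For a multi-index $\alpha\in\mathbb N^n$, the symbols $|\alpha|$, $\alpha!$, $x^\alpha$ and $\partial^\alpha$ have their usual meanings. Time and space are measured in arithmetic operations and stored numbers. Remark~\ref{rem:bits} discusses precision.

\subsection{Tensor Networks}

A \emph{network} consists of nodes and wires. Each wire joins two distinct nodes and has an integer \emph{width} $u\ge0$; its \emph{labels} are the strings in $\{0,1\}^u$. Each node has a real function of the labels on its wires. The \emph{value} of the network is the sum, over all labelings, of the product of the node functions. The width of a node is the total width of its wires.

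Three operations preserve the value.
\begin{itemize}
\item A wire may be split into parallel wires of the same total width, and parallel wires may be merged.
\item A wire may be widened, with the node functions vanishing on the new labels. In particular, a wire with any set of $s$ labels can be given width $\lceil\log s\rceil$.
\item A wire $ac$ may be \emph{routed through} a third node $b$. It is replaced by wires $ab$ and $bc$ of the same width, and the function at $b$ is multiplied by the indicator that their labels agree.
\end{itemize}

\section{Evaluating Tensor Networks via Cancellation}\label{sec:networks}

Summing over all labelings evaluates a network with $B$ nodes of width $W$ in time $2^{O(BW)}$. In this section we reduce the exponent by an unbounded factor.

\begin{theorem}\label{thm:contract}
Let $m\ge2$, $B=2^m$ and $W\ge B^2$. The value of a network with $B$ nodes, each of width at most $W$, can be computed with
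\[
2^{O(BW\log m/\sqrt m)}
\]
arithmetic operations and evaluations of node functions, in space polynomial in $W$.
\end{theorem}

\subsection{Uncrossing Two Wires}

Consider the exterior algebra on $e_1,\dots,e_r$. For $I\subseteq[r]$, let $e_I$ be the product of the $e_i$, $i\in I$, in increasing order. Let $\sigma(S,S';I)$ be the coefficient of $e_I$ in $e_Se_{S'}$. It is $\pm1$ if $I$ is the disjoint union of $S$ and $S'$, and $0$ otherwise. The following is a form of the Laplace expansion.

\begin{lemma}\label{lem:laplace}
For all $I,J,K,L\subseteq[r]$,
\[
\sigma(I,J;[r])\,\sigma(K,L;[r])
=\sum(-1)^{|S_2||S_3|}\,\sigma(S_1,S_2;I)\,\sigma(S_3,S_4;J)\,\sigma(S_1,S_3;K)\,\sigma(S_2,S_4;L),
\]
where the sum is over all $S_1,S_2,S_3,S_4\subseteq[r]$ with $|S_1|+|S_2|+|S_3|+|S_4|=r$.
\end{lemma}

\begin{proof}
Adjoin generators $f_1,\dots,f_r$, put $g_i=e_i+f_i$, and define $f_I$ and $g_I$ like $e_I$. Expanding the product gives $g_I=\sum_{S,S'}\sigma(S,S';I)\,e_Sf_{S'}$. Hence
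\[
g_Ig_J=\sum_{S_1,S_2,S_3,S_4}(-1)^{|S_2||S_3|}\,\sigma(S_1,S_2;I)\,\sigma(S_3,S_4;J)\,(e_{S_1}e_{S_3})(f_{S_2}f_{S_4}).
\]
The coefficient of $e_Kf_L$ in the degree-$r$ part of this expression is the right-hand side of the lemma. Since the $g_i$ anticommute, the degree-$r$ part of $g_Ig_J$ also equals $\sigma(I,J;[r])\,g_{[r]}$. The coefficient of $e_Kf_L$ in $g_{[r]}$ is $\sigma(K,L;[r])$.
\end{proof}

Up to signs, the left-hand side tests two independent equalities. On the right-hand side, each $S_i$ occurs in two of the four factors, and these occurrences form a $4$-cycle. The next lemma records the widths of this cycle and allows the two wires to have different widths.

\begin{lemma}\label{lem:uncross}
Let $w\ge m\ge2$. Let $a,a',c,c'$ be distinct nodes of a network with wires $ac$ and $a'c'$ of widths $u,u'\le w$, and put $\Delta=|u-u'|$. The value of the network is a sum of the values of at most $(w+1)^3$ networks in which these two wires are replaced by wires $ac'$, $a'c$, $aa'$, $cc'$. In each of them, the respective widths $s,s',t,t'$ are at most $w$, and for some $\theta\ge0$,
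\begin{align}
s+s'&\le u+u'-\theta^2/w+2,\label{eq:lin}\\
s^2+s'^2&\le u^2+u'^2-\Delta^2/2+1/2,\label{eq:quad}\\
t+t'&\le\theta\log m+\Delta+5w/m.\label{eq:leak}
\end{align}
The new function at each of the four nodes is a sum, over the label of its removed wire, of the old function times a coefficient in $\{0,\pm1\}$ that is computable in time polynomial in $w$.
\end{lemma}

\begin{proof}
By symmetry assume $u\ge u'$, and put $r=u'$. Split the wire $ac$ into wires of widths $r$, $\lceil\Delta/2\rceil$ and $\lfloor\Delta/2\rfloor$. Route the second through $c'$ and the third through $a'$.

Two wires of width $r$ remain. View their labels as subsets of $[r]$, and write a bar for complementation. Give their four ends separate labels: $I$ at $a$, $\bar J$ at $c$, $K$ at $c'$, and $\bar L$ at $a'$. The value is preserved if we insert the factor
\[
\mathbf 1[I=\bar J]\,\mathbf 1[K=\bar L]
=\sigma(\bar J,J;[r])\,\sigma(\bar L,L;[r])\cdot\sigma(I,J;[r])\,\sigma(K,L;[r]).
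\]
Absorb the first two signs into the nodes $c$ and $a'$. Expand the remaining product by Lemma~\ref{lem:laplace}, and group the terms by the sizes $j_i=|S_i|$. There are at most $(w+1)^3$ groups, and $(-1)^{j_2j_3}$ is constant within a group. Absorb this constant into $a$, and absorb the four factors $\sigma$ into $a,c,c',a'$ respectively. Each group is now a network in which $S_1,S_4,S_2,S_3$ label wires $ac',a'c,aa',cc'$.

Write $b_i=\lceil\log\binom r{j_i}\rceil\le r$. After merging with the routed wires, the widths are
\[
s=b_1+\lceil\Delta/2\rceil,\quad s'=b_4+\lfloor\Delta/2\rfloor,\quad t=b_2+\lfloor\Delta/2\rfloor,\quad t'=b_3+\lceil\Delta/2\rceil.
\]
All are at most $r+\Delta\le w$. Put $\theta=j_2+j_3$.

If $r=0$ then \eqref{eq:lin} is clear. Otherwise Hoeffding's inequality gives $\log\binom rj\le r-2(r/2-j)^2/r$. The numbers $r/2-j_1$ and $r/2-j_4$ sum to $\theta$, so their squares sum to at least $\theta^2/2$. Thus $b_1+b_4\le2r-\theta^2/r+2$, which proves \eqref{eq:lin}.

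The numbers $r+\lceil\Delta/2\rceil\ge s$ and $r+\lfloor\Delta/2\rfloor\ge s'$ have sum $u+u'$ and differ by at most $1$. The identity $2(x^2+y^2)=(x+y)^2+(x-y)^2$ then gives \eqref{eq:quad}.

Finally, $\binom rjm^{-j}\le(1+1/m)^r$, so $\log\binom rj\le j\log m+1.5\,r/m$. Hence $t+t'\le\theta\log m+3w/m+2+\Delta$. This implies \eqref{eq:leak} because $w\ge m$.
\end{proof}

\subsection{Routing on the Cube}

Identify the nodes with $\mathbb F_2^m$, and let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis. The \emph{direction} of a wire $ac$ is $a+c$. In a \emph{cube network}, every wire has one of the directions $\mathbf e_i$, and each pair of nodes is joined by at most $B$ wires.

\begin{lemma}\label{lem:cube}
Suppose that each pair of nodes is joined by one wire of width $w\ge m$. The value of the network is a sum of the values of at most $(w+1)^{mB^2}$ cube networks. In each of them, the squared widths of the wires sum to $O(B^2w^2\log^2m)$.
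\end{lemma}

\begin{proof}
The wires of each direction $z\ne0$ form a perfect matching. We process these $B-1$ matchings separately.

Suppose that the current matching has a direction $z$ with at least two nonzero coordinates, and choose $i$ with $z_i=1$. The cosets of the span of $z$ and $\mathbf e_i$ partition the nodes into quadruples
\[
a,\qquad c=a+z,\qquad a'=a+\mathbf e_i,\qquad c'=c+\mathbf e_i.
\]
Apply Lemma~\ref{lem:uncross} to the wires $ac$ and $a'c'$ of each quadruple. The new wires $aa'$ and $cc'$ have direction $\mathbf e_i$, and we set them aside. The new wires $ac'$ and $a'c$ form a perfect matching of direction $z+\mathbf e_i$, which becomes the current matching. Stop when the direction is a basis vector.

Each original matching leaves at most one wire on each edge of the cube, so every term is a cube network. All widths stay at most $w$. Each term results from at most $mB^2/4$ applications of Lemma~\ref{lem:uncross}, which bounds the number of terms.

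Fix a term, and sum \eqref{eq:lin} and \eqref{eq:quad} over these applications. Both sums telescope, and initially there are fewer than $B^2/2$ wires, each of width $w$. Using $m\le w$, we obtain
\[
\sum\theta^2\le w\Bigl(\frac{B^2w}2+\frac{mB^2}2\Bigr)\le B^2w^2,
\qquad
\sum\Delta^2\le B^2w^2+\frac{mB^2}4\le2B^2w^2.
\]
By \eqref{eq:leak}, the squared widths of the wires set aside sum to at most
\[
3\sum\bigl(\theta^2\log^2m+\Delta^2+25w^2/m^2\bigr)=O(B^2w^2\log^2m).
\]
The final matchings contribute at most $B^2w^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contract}]
We first equalize the widths. Merge parallel wires. Split each wire $ac$, of width $u$, into $B$ pieces of width at most $u/B+1$, indexed by the nodes. Route piece $b$ through node $b$, unless $b\in\{a,c\}$. Every piece that now joins $a$ and $b$ is either piece $b$ of an original wire at $a$, or piece $a$ of an original wire at $b$. These pieces have total width at most $2(W/B+B)\le4W/B$. After merging and widening, each pair of nodes is joined by one wire of width $w=\lceil4W/B\rceil\ge B$.

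Enumerate the cube networks of Lemma~\ref{lem:cube} one at a time. For one such network, let $Q_j$ be the sum of the squared widths of the wires of direction $\mathbf e_j$. Then $Q=\sum_jQ_j=O(B^2w^2\log^2m)$. Renumber the coordinates so that $Q_1\le\dots\le Q_m$, which gives
\[
Q_j\le\frac Q{m-j+1}\le\frac{jQ}m.
\]

We evaluate the network recursively. At depth $j$ we are given a subcube with its first $j-1$ coordinates fixed, together with labels on all wires that leave it. We enumerate the labels of its wires of direction $\mathbf e_j$. For each choice we evaluate the two halves separately, and we sum the products. There are at most $B\cdot2^{m-j}=B^22^{-j}$ such wires, so by Cauchy--Schwarz their total width is at most $B2^{-j/2}\sqrt{Q_j}$. The logarithm of the number of leaves of the recursion is therefore at most
\[
m+\sum_{j=1}^mB2^{-j/2}\sqrt{jQ/m}=O\bigl(B^2w\log m/\sqrt m\bigr).
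\]

At a leaf we need one value of one node function. By Lemma~\ref{lem:uncross}, it is a sum over the labels of all the wires that this node had at earlier stages. These labels have $O(mBw)$ bits in total. Each summand is a value of the original function times an efficiently computable coefficient.

The logarithm of the total cost is thus
\[
O\bigl(mB^2\log w+B^2w\log m/\sqrt m+mBw\bigr).
\]
Since $w\ge B=2^m$, the middle term dominates, and $B^2w=O(BW)$. The algorithm stores only the choices that define the current term, the current labels, and one partial result per level of the recursion.
\end{proof}

\section{Computing Gaussian Moments}\label{sec:moments}

We now prove Theorem~\ref{thm:moments}. The following version of Wick's formula groups together all pairings that send the same multiset of indices between each two factors.

\begin{lemma}\label{lem:wick}
For polynomials $F_1,\dots,F_B$ on $\R^n$ and $x\sim\mathcal N(0,\mathrm{Id})$,
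\[
\E\prod_bF_b(x)=\sum_{(\alpha_{bc})}\ \prod_{b<c}\frac1{\alpha_{bc}!}\ \prod_b\E\bigl[\partial^{\alpha_b}F_b(x)\bigr].
\]
Here the sum is over multi-indices $\alpha_{bc}=\alpha_{cb}\in\mathbb N^n$, one for each pair $b\ne c$, and $\alpha_b=\sum_{c\ne b}\alpha_{bc}$.
\end{lemma}

\begin{proof}
For $F_b(x)=e^{\iprod{t_b,x}}$, both sides equal $\exp\bigl(\sum_b\|t_b\|^2/2+\sum_{b<c}\iprod{t_b,t_c}\bigr)$. Comparing Taylor coefficients in $t_1,\dots,t_B$ proves the identity for monomials. Both sides are multilinear in the $F_b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Let $B=2^m$ be the largest power of two not exceeding $\max\{4,r^{1/3}\}$. Then
\begin{equation}\label{eq:B}
B^3=O(k),\qquad B^3=O(n/k),\qquad\log m/\sqrt m=O(\gamma(r)).
\end{equation}
Divide the $f_j$ into $B$ groups of at most $\lceil k/B\rceil$ polynomials, and let $F_b$ be the product of group $b$. Its degree is at most $D=p\lceil k/B\rceil=\Theta(k/B)$. We do not expand $F_b$.

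Apply Lemma~\ref{lem:wick} and group the terms by the degrees $d_{bc}=|\alpha_{bc}|$. A group vanishes unless $\sum_cd_{bc}\le D$ for every $b$, so at most $(D+1)^{B^2}$ groups remain. Each is a network with $B$ nodes. Wire $bc$ is labeled by the multi-indices of degree $d_{bc}$, and node $b$ has the function
\[
\E\bigl[\partial^{\alpha_b}F_b(x)\bigr]\prod_{c>b}\frac1{\alpha_{bc}!}.
\]
The labels at a node together form a multi-index of degree at most $D$ in at most $Bn$ variables. The node therefore has width at most $\log\binom{Bn+D}D+B$. This is at most
\[
W=D\log\frac{e(Bn+D)}D+B^2=O\Bigl(\frac kB\log\frac{en}k\Bigr),
\]
where the last estimate uses \eqref{eq:B}.

We next evaluate a node function in polynomial space. Consider the coefficient of $x^\beta$ in a product of $s$ of the $f_j$. It is zero if $|\beta|>ps$. Otherwise, split the factors into two halves, sum over the at most $2^{ps}$ ways of writing $\beta=\beta'+\beta''$, and recurse. This takes time $2^{O(s)}n^{O(1)}$. We obtain $\E[\partial^{\alpha_b}F_b]$ by summing these coefficients against the explicit numbers $\E[\partial^{\alpha_b}x^\beta]$, over the $\binom{n+D}D\le2^W$ multi-indices with $|\beta|\le D$. One evaluation thus takes time $2^{O(W)}n^{O(1)}$.

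By Theorem~\ref{thm:contract}, the total time is
\[
n^{O(1)}\cdot(D+1)^{B^2}\cdot2^{O(BW\log m/\sqrt m)}.
\]
By \eqref{eq:B}, the last factor is $(en/k)^{O(k\gamma(r))}$. The middle factor is $2^{O(k^{2/3}\log(2k))}=2^{O(k\gamma(r))}$, because $\gamma(r)\ge1/\sqrt{\log(k+16)}$.
\end{proof}

\section{Recovery via Gaussian Moments}\label{sec:recovery}

This section proves Theorem~\ref{thm:main}. Let $C_1=(16\cdot128^p)^{2/(p-2)}$, and let $k$ be the least even integer with $k\ge C_1\ell$. Since $1\le\ell\le nC_0^{-4/(p-2)}$, we have $k+2\le n$ if $C_0$ is large enough. Put
\[
q=p-2,\qquad R=8\sqrt{n/k},\qquad\mu=\frac\tau{\sqrt{8(k+1)}},\qquad\eta=\frac18\cdot9^{-2k-2}.
\]
By \eqref{eq:level} we have $\tau^2=n^{p/2}\ell^{1-p/2}$, so the choice of $k$ gives
\begin{equation}\label{eq:mu}
\mu^2\ge\frac{\tau^2}{16k}\ge(16R)^p.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
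\begin{center}\textbf{Tensor PCA with Gaussian Moments}\end{center}
\textbf{Input:} $\bT=\tau\cdot v_0^{\otimes p}+\bA$.\\
\textbf{Goal:} a unit vector $v$ with $\iprod{v,v_0}^2\ge1-O(n/\tau^2)$.
\begin{algo}[Recovery]\label{alg:recover}\leavevmode
\begin{enumerate}
\item Draw standard tensors $\bZ_1,\dots,\bZ_{k+1}$. Take an orthogonal $(k+2)\times(k+2)$ matrix with first column $2^{-1/2}\bigl(1,(k+1)^{-1/2},\dots,(k+1)^{-1/2}\bigr)$. Apply it entrywise to $(\bT,\bZ_1,\dots,\bZ_{k+1})$, obtaining $(\bS_0,\dots,\bS_{k+1})$.
\item Run the following trial $\lceil n^{11}/\eta^2\rceil$ times.
\begin{enumerate}
\item Put $\bT_j=\frac12\bS_j+\frac{\sqrt3}2\bZ_j'$ for $0\le j\le k+1$, with fresh standard tensors $\bZ'_j$.
\item Using Theorem~\ref{thm:moments}, compute each entry of
\[
\bY=\E_{x\sim\mathcal N(0,\mathrm{Id})}\bigl[x^{\otimes q}\,\bT_1(x)\cdots\bT_{k+1}(x)\bigr].
\]
\item Contract the last $q$ modes of $\bT_0$ with $\bY$ to get an $n\times n$ matrix $M$. The \emph{candidate} of the trial is a top left singular vector of $M$.
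\end{enumerate}
\item Let $u$ be the candidate with the largest $|\bT(u)|$. Contract the last $p-1$ modes of $\bT$ with $u^{\otimes(p-1)}$, normalize the resulting vector, and output it.
\end{enumerate}
\end{algo}
\end{minipage}}
\end{center}

Over all the randomness, including that of the input, the tensors $\bT_0,\dots,\bT_{k+1}$ of a single trial are independent instances of Problem~\ref{prob:spiked} with the same $v_0$. The signal strength is $\mu\sqrt{k+1}$ for $\bT_0$ and $\mu$ for the others. Call the trial \emph{successful} if its candidate $u$ satisfies $|\iprod{u,v_0}|^p\ge1/2$. The analysis has three steps.

\begin{lemma}\label{lem:second}
In a single trial, $\E\|\bY\|^2\le2(2R)^q\,\E\iprod{\bY,v_0^{\otimes q}}^2$, and the right-hand side is positive.
\end{lemma}

\begin{lemma}\label{lem:trial}
A single trial is successful with probability at least $\eta$.
\end{lemma}

\begin{lemma}\label{lem:boost}
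With probability $1-O(n^{-10})$, some trial is successful.
\end{lemma}

\subsection{The Second Moment}

Let $x,y\sim\mathcal N(0,\mathrm{Id})$ be independent, and put
\begin{equation}\label{eq:ab}
a=\iprod{v_0,x}\iprod{v_0,y},\qquad b=\iprod{x,y}-a,\qquad h=\mu^2a^p+(a+b)^p.
\end{equation}
For fixed $x,y$ and $j\ge1$, the expectation of $\bT_j(x)\bT_j(y)$ is $h$. The variables $a$ and $b$ are independent and symmetric, so all their mixed moments are nonnegative. Lemma~\ref{lem:ab} estimates these moments.

\begin{proof}[Proof of Lemma~\ref{lem:second}]
By independence of the $\bT_j$,
\[
\E\|\bY\|^2=\E\bigl[(a+b)^qh^{k+1}\bigr],\qquad\E\iprod{\bY,v_0^{\otimes q}}^2=\E\bigl[a^qh^{k+1}\bigr].
\]
Let $d=p+q=2p-2$. Since $k$ is even, $\|\xi\|_h=(\E[h^k|\xi|^d])^{1/d}$ is a weighted $L^d$ norm. We claim that
\begin{equation}\label{eq:claim}
\|b\|_h^d\le2R^d\|a\|_h^d.
\end{equation}

Write $(\mu^2+(1+z)^p)^k=\sum_{j=0}^{pk}c_jz^j$, so that $h^k=\sum_jc_ja^{pk-j}b^j$ with $c_j\ge0$. Let $N=pk+d$ and $\kappa_t=\E[a^{N-t}b^t]$. Then
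\[
\|a\|_h^d=\sum_{j\text{ even}}c_j\kappa_j,\qquad\|b\|_h^d=\sum_{j\text{ even}}c_j\kappa_{j+d}.
\]
Note that $N\le2pk$ and $(n+N)/N\le2n/k$.

First consider $j\le pk/2$. For even $t\le pk/2+d-2$, Lemma~\ref{lem:ab} gives
\[
\frac{\kappa_{t+2}}{\kappa_t}\le\frac{N(n+N)}{(pk/2)^2}\le\frac{32n}k\le R^2.
\]
So $\kappa_{j+d}\le R^d\kappa_j$, and these terms contribute at most $R^d\|a\|_h^d$ to $\|b\|_h^d$.

Now consider $j>pk/2$. Lemma~\ref{lem:ab} gives $\kappa_t\le(8e^2n/k)^{t/2}\kappa_0\le R^t\kappa_0$ for every $t\le N$. Put $z=\mu^{2/p}$, which is at least $16R$ by \eqref{eq:mu}. Then
\[
c_j\le(\mu^2+(1+z)^p)^kz^{-j}\le3^{pk}\mu^{2k}(16R)^{-j}\le3^{pk}c_0(16R)^{-j}.
\]
These terms therefore contribute at most
\[
R^dc_0\kappa_0\cdot3^{pk}\sum_{j>pk/2}16^{-j}\le R^dc_0\kappa_0\le R^d\|a\|_h^d.
\]
This proves \eqref{eq:claim}.

Since $d\ge4$ and $R\ge8$, the triangle inequality now gives $\|a+b\|_h\le2R\|a\|_h$. Expand one factor $h$, and apply H\"older's inequality and \eqref{eq:mu}:
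\[
\E\|\bY\|^2=\E\bigl[h^k\bigl(\mu^2a^p(a+b)^q+(a+b)^d\bigr)\bigr]
\le\bigl(\mu^2(2R)^q+(2R)^d\bigr)\|a\|_h^d\le2(2R)^q\mu^2\|a\|_h^d.
\]
On the other hand, the mixed moments of $a$ and $b$ are nonnegative, so
\[
\E\iprod{\bY,v_0^{\otimes q}}^2=\E\bigl[h^k\bigl(\mu^2a^d+a^q(a+b)^p\bigr)\bigr]\ge\mu^2\|a\|_h^d>0.\qedhere
\]
\end{proof}

\subsection{From the Second Moment to High Probability}

\begin{proof}[Proof of Lemma~\ref{lem:trial}]
The quantity
\[
P=3(2R)^q\iprod{\bY,v_0^{\otimes q}}^2-\|\bY\|^2
\]
is a polynomial of degree at most $2k+2$ in the noise of $\bT_1,\dots,\bT_{k+1}$. By Lemma~\ref{lem:second} its mean is positive. By Lemma~\ref{lem:anti}, we have $P>0$ with probability at least $2\eta$.

Fix $\bT_1,\dots,\bT_{k+1}$ with $P>0$. Then $\bY\ne0$. Since $\bT_0$ is independent of $\bY$,
\[
M/\|\bY\|=\beta\,v_0v_0^{T}+G,
\]
where $G$ is a standard matrix and, by \eqref{eq:mu},
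\[
\beta^2=(k+1)\mu^2\,\frac{\iprod{\bY,v_0^{\otimes q}}^2}{\|\bY\|^2}\ge\frac{k(16R)^p}{3(2R)^{p-2}}=\frac{256}3\,8^pn\ge81\cdot8^pn.
\]
With probability at least $1/2$ we have $\|G\|\le3\sqrt n$, by Lemma~\ref{lem:norms}. The top singular value of $\beta v_0v_0^T+G$ is at least $|\beta|-\|G\|$. If $u$ is a corresponding left singular vector, that value is also at most $|\beta|\,|\iprod{u,v_0}|+\|G\|$. Thus
\[
|\iprod{u,v_0}|\ge1-\frac{2\|G\|}{|\beta|}\ge1-8^{-p/2}\ge1-\frac1{2p},
\]
and the trial is successful.
\end{proof}

The trials share the input, so Lemma~\ref{lem:trial} alone does not exclude the possibility that they succeed only on rare inputs. The fresh noise in step 2(a) excludes it.

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
Let $X$ be the vector of all noise entries of $\bS_0,\dots,\bS_{k+1}$. Let $X'$ be the corresponding vector for $\bT_0,\dots,\bT_{k+1}$ in one trial. These are standard Gaussian vectors with correlation $1/2$, and success is determined by $X'$. Call $X$ \emph{bad} if $\Pr(\text{success}\mid X)<n^{-10}\eta^2$. By Lemmas~\ref{lem:reverse} and~\ref{lem:trial},
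\[
n^{-10}\eta^2\,\Pr(X\text{ bad})\ge\Pr(X\text{ bad, and success})\ge\eta^2\,\Pr(X\text{ bad})^2.
\]
So $X$ is bad with probability at most $n^{-10}$. Given any other $X$, the trials are independent, and they all fail with probability at most $e^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:boost} and~\ref{lem:norms}, with probability $1-O(n^{-10})$ some trial is successful and $|\iprod{\bA,u_1\otimes\dots\otimes u_p}|\le C_2\sqrt n$ for all unit vectors $u_i$. The candidate $u$ chosen in step 3 then satisfies
\[
\tau|\iprod{u,v_0}|^p\ge|\bT(u)|-C_2\sqrt n\ge\tau/2-2C_2\sqrt n\ge\tau/4,
\]
provided that $C_0\ge8C_2$. Before normalization, the output is $\tau\iprod{u,v_0}^{p-1}v_0+\xi$ with $\|\xi\|\le C_2\sqrt n$. The first term has norm at least $\tau/4$. Hence $\iprod{v,v_0}^2\ge1-16C_2^2n/\tau^2$.

Each trial makes $n^{p-2}$ calls to Theorem~\ref{thm:moments}, each with $k+2=\Theta(\ell)$ polynomials, so its cost is bounded by \eqref{eq:time}. There are $n^{O(1)}2^{O(\ell)}$ trials. This factor is absorbed in \eqref{eq:time}, because $r\le n/\ell$ implies $\gamma(r)\log(n/\ell)=\Omega(1)$. Only the best candidate so far needs to be stored, so the space is polynomial.
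\end{proof}

\begin{remark}\label{rem:bits}
The terms in Section~\ref{sec:networks} can be exponentially larger than their sum, so the subroutine should be run in exact arithmetic. On rational inputs with a common denominator and $n^{O(1)}$ bits, all its intermediate numbers have $n^{O(1)}$ bits. The result is exactly $\bY$, so the cancellations do not amplify the noise in the input.
\end{remark}

\section{Planted Noisy XOR}\label{sec:xor}

\begin{problem}[Noisy $p$-XOR]\label{prob:xor}
The input consists of $M$ independent pairs $(\alpha,y)$, where $\alpha$ is uniform in $[n]^p$ and $y\in\{\pm1\}$. In the \emph{random} case, $y$ is a uniform sign independent of $\alpha$. In the \emph{planted} case, $\E[y\mid\alpha]=\rho\,z_{\alpha_1}\cdots z_{\alpha_p}$ for an unknown $z\in\{\pm1\}^n$ and a known $\rho\in(0,1]$. Decide which case holds.
\end{problem}

\begin{theorem}[Formal version of Theorem~\ref{thm:xor-informal}]
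Let $M\le n^{O(1)}$, put $\tau=\rho\sqrt M$, and define $\ell$ by \eqref{eq:level}. If $\ell\to\infty$ and $\ell=o(\tau)$, then Problem~\ref{prob:xor} can be solved with error probability $o(1)$, in polynomial space and in the time \eqref{eq:time}.
\end{theorem}

For $p=3$, constant $\rho$ and $M=n^{3/2-\delta}$, we have $\ell=\Theta(n^{2\delta})$, and the hypotheses hold when $0<\delta<3/10$.

\begin{proof}
Let $k$ be the least even integer with $k\ge C_3\ell$, for a large constant $C_3$. The hypotheses imply $\ell=o(n)$, so $k\le n$ for large $n$. Form $k$ groups of samples whose sizes are independent Poisson variables of mean $\nu=M/(2k)$. With probability $1-o(1)$ this uses at most $M$ samples, so we may analyze the process as if the supply were unlimited. Let
\[
\bT_j=\sqrt{n^p/\nu}\sum_{(\alpha,y)\text{ in group }j}y\cdot e_{\alpha_1}\otimes\dots\otimes e_{\alpha_p},
\]
where $e_1,\dots,e_n$ is the standard basis of $\R^n$. These tensors are independent and have identity covariance in both cases. Their mean is $0$ in the random case. In the planted case it is $\mu v_0^{\otimes p}$, where now $v_0=z/\sqrt n$ and $\mu=\tau/\sqrt{2k}$.

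Compute $Z=\E_x\bT_1(x)\cdots\bT_k(x)$ by Theorem~\ref{thm:moments}. Its mean is $0$ in the random case and $Z_*=\mu^k(pk-1)!!$ in the planted case. Answer ``planted'' if $Z\ge Z_*/2$. By Chebyshev's inequality, it suffices to show that the variance is $o(Z_*^2)$ in both cases.

In the notation of \eqref{eq:ab}, we have $Z_*^2=\mu^{2k}\E a^{pk}$, and the planted variance is
\[
\E h^k-Z_*^2=\sum_{i=1}^k\binom ki\mu^{2(k-i)}\,\E\bigl[a^{p(k-i)}(a+b)^{pi}\bigr].
\]
All terms are nonnegative, and the variance in the random case is the term $i=k$. By Lemma~\ref{lem:ab} with $N=pk$, the expectation in term $i$ is at most $(1+O(\sqrt{in}/k))^{pi}\,\E a^{pk}$. Using $\binom ki\le(ek/i)^i$ and \eqref{eq:level}, we find that both variances are at most
\[
Z_*^2\sum_{i=1}^k\Bigl[C\frac{k^2}{\tau^2}+C\Bigl(\frac{i\ell}{k^2}\Bigr)^{(p-2)/2}\Bigr]^i,
\]
where $C$ depends only on $p$. If $C_3$ and $n$ are large, every bracket is at most $1/2$. For each fixed $i$ the bracket tends to $0$. So the sum tends to $0$ by dominated convergence.
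\end{proof}

\section{Conclusion}

\subsection*{Open Problems}

The question in \cite{HSS15} was posed for certification, and there the tradeoff still stands. Can one certify $\max_{\|x\|=1}\bA(x)\le O(n^{3/4}/\ell^{1/4})$ in time $(n/\ell)^{o(\ell)}$? The trace of a power of the Kikuchi matrix gives such a certificate, but its degree is about $\ell\log(n/\ell)$. The extra logarithm is more than our method saves.

Can the power $n^{4\delta}$ be lowered? Suppose that the factor $\log m/\sqrt m$ in Theorem~\ref{thm:contract} could be replaced by $B^{-c}$ for some $c>0$. The reductions in Sections~\ref{sec:moments} and~\ref{sec:recovery} would then lower the power for every $0<\delta<1/4$.

Finally, our saving disappears at $\tau=\Theta(\sqrt n)$. Can the spike be recovered there in time $2^{o(n)}$?

\appendix

\section{Gaussian Facts}

\begin{lemma}\label{lem:ab}
Let $a,b$ be as in \eqref{eq:ab} with $n\ge2$. Let $N\ge2$ be even, and put $\kappa_t=\E[a^{N-t}b^t]$ for $0\le t\le N$. Then $\kappa_t=0$ for odd $t$. For even $t$,
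\[
\frac{\kappa_{t+2}}{\kappa_t}=\frac{(t+1)(n-1+t)}{(N-t-1)^2}\quad(t\le N-2),
\qquad
\frac{\kappa_t}{\kappa_0}\le\Bigl(\frac{4e^2\,t(n+t)}{N^2}\Bigr)^{t/2}\quad(2\le t\le N).
\]
\end{lemma}

\begin{proof}
The variable $a$ is a product of two independent standard Gaussians. The variable $b$ is independent of $a$ and is the inner product of two independent standard Gaussian vectors in dimension $n-1$. Odd moments vanish, and for even $s$ and $t$,
\[
\E a^s=((s-1)!!)^2,\qquad\E b^t=(t-1)!!\prod_{i=0}^{t/2-1}(n-1+2i)\le(t(n+t))^{t/2}.
\]
This gives the first formula. For the second, note that $(N-1)!!\ge(N/2)!\ge(N/2e)^{N/2}$. The $t/2$ largest of the $N/2$ factors of $(N-1)!!$ therefore have product at least $(N/2e)^{t/2}$. Hence $\E a^{N-t}\le(2e/N)^t\,\E a^N$.
\end{proof}

\begin{lemma}\label{lem:anti}
If $P$ is a polynomial of degree at most $D$ in independent Gaussian variables, then $\Pr(P\ge\E P)\ge\frac14\cdot9^{-D}$.
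\end{lemma}

\begin{proof}
We may assume that $\xi=P-\E P$ has $\E\xi^2=1$. Gaussian hypercontractivity \cite[Chapter~5]{Jan97} gives $\E\xi^4\le9^D$. By H\"older's inequality, $1\le(\E|\xi|)^2\,\E\xi^4$, so $\E|\xi|\ge3^{-D}$. Since $\E\xi=0$, Cauchy--Schwarz gives $\frac12\E|\xi|=\E[\xi\mathbf 1_{\xi>0}]\le\Pr(\xi>0)^{1/2}$.
\end{proof}

\begin{lemma}[Reverse hypercontractivity \cite{Bor82,MORSS06}]\label{lem:reverse}
Let $X$ and $Z$ be independent standard Gaussian vectors, and let $X'=\frac12X+\frac{\sqrt3}2Z$. For all measurable sets $U$ and $U'$,
\[
\Pr(X\in U,\ X'\in U')\ge\Pr(X\in U)^2\,\Pr(X'\in U')^2.
\]
\end{lemma}

This is the case $s=s'=\rho=1/2$ of the inequality $\E f(X)g(X')\ge\|f\|_s\|g\|_{s'}$. That inequality holds for nonnegative $f,g$ and $\rho$-correlated standard Gaussian vectors whenever $s,s'<1$ and $0\le\rho\le\sqrt{(1-s)(1-s')}$.

\begin{lemma}[\cite{Ver10,TS14}]\label{lem:norms}
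A standard $n\times n$ matrix has operator norm at most $3\sqrt n$ with probability at least $1-2e^{-n/2}$. There is a constant $C_2$, depending only on $p$, such that a standard order-$p$ tensor $\bA$ satisfies
\[
|\iprod{\bA,u_1\otimes\dots\otimes u_p}|\le C_2\sqrt n\quad\text{for all unit vectors }u_1,\dots,u_p
\]
with probability at least $1-e^{-n}$.
\end{lemma}

\end{document}
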